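# Decentralized control of multi-option opinion patterns by switching transformations, without structural balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear opinion dynamics with $n\ge2$ options on strongly connected signed digraphs. The only control is switching: an agent may relabel the options on its own links, which for two options means flipping their signs. We assume an analytic saturation and self-reinforcement weaker than damping, and for $n=2$ we exclude an explicit family of star-like graphs. We give a synchronous randomized protocol under which every agent reaches any ranking of the options that it requests, ties allowed, and then keeps it, whatever the other agents request. Neither structural balance nor bistability is needed. On undirected graphs of bounded degree, with bounded initial opinions, the communication radius and each agent's expected waiting time are bounded independently of the number of agents $N$. The whole network is then served in time $O(\log N)$ with high probability, and in time $O(1)$ by a central planner. We also identify the attention threshold above which switching can keep the rankings recurrently strict, with a fixed margin.

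## I. Introduction

A team of robots that shares out tasks must let any member change its task without disturbing the choices of the others. The change should use local communication, and it should take no longer in a large team than in a small one.

Bizyaeva, Amorim, Santos, Franci and Leonard [1] proposed to achieve this in the opinion dynamics of [2] by *switching transformations*, in which an agent reverses the signs of its links. Switching moves the equilibria in a known way. The difficulty is that the state must follow, because opinions evolve continuously and cannot be overwritten. In [1] this is established for one switch, under a projection condition, on a two-option network that is structurally balanced, bistable and near equilibrium. The argument also assumes a bound on the stable manifold of the neutral state. Estimating that bound, and treating unbalanced graphs and more options, are left open there.

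Fixed signed networks are analyzed in [3], [4]. Allocation across many tasks has recently been explored in a softmax opinion model, using biases and prices, mainly by simulation [5]. Edge weights serve as controls in [6], [7], but there they can be varied independently and continuously. Here an agent can only choose one element of a finite group, which acts on all its links at once.

We solve the control problem without predicting the outcome of any single switch, so no information about basins of attraction is needed. The standing hypotheses are those of the abstract; Sections III and IV state them precisely. There are four contributions.

First, we give a protocol under which no agent ever moves away from its requested ranking, and each request is met after a time with an exponential tail (Theorem V.1). The constants depend on the graph only through its maximum degree and a local parameter $\ell$, which is at most 3 for undirected graphs. Second, a central planner can meet all requests by a deadline with the same dependence (Theorem V.2). Third, we describe the opinions after the last request, and find the attention threshold for sustaining strict rankings (Theorems V.3 and V.4). Fourth, we show that the restrictions on self-reinforcement and on star-like graphs, and the dependence on $\ell$, cannot be dropped (Proposition V.5).

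The protocol combines two devices. A *ratchet* switches only at ties, so it preserves an agent's progress without being felt by its neighbors. An *echo* sends an agent's opinion through a few nearby agents and returns it reversed, while one random relabeling cancels, on average, the contribution of the rest of the network. Several ingredients are classical: switching of group-labeled graphs [8], reflection of paths at the walls of a chamber [9], sorting by one-way swaps [10], and averaging of rapidly switched couplings [11].

Section II fixes notation and Section III presents the model. Section IV builds the ratchet and the echo. Section V contains the main theorems, Section VI interprets them for task allocation, and Section VII concludes.

## II. Notation and Mathematical Preliminaries

An opinion about $n\ge 2$ options is a vector in $V=\{v\in\mathbb R^n:\sum_j v_j=0\}$, with Euclidean norm $|v|$. For $\mathbf x\in V^N$ let $\|\mathbf x\|=\max_i|x_i|$. The symbols $\succeq,\succ$ denote entrywise inequalities.

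Let $\Gamma$ be the group of permutation matrices acting on $V$. The action is absolutely irreducible. Hence, for every linear map $G$ of $V$ and every $n$-cycle $R$,
$$
\frac1{n!}\sum_{g\in\Gamma}gGg^{-1}=\frac{\operatorname{tr}G}{n-1}I,\qquad \sum_{j=0}^{n-1}R^j=0. \tag{1}
$$
We write $\langle R\rangle$ for the group generated by $R$. For $n=2$ we identify $V$ with $\mathbb R$ and $\Gamma$ with $\{1,-1\}$.

The graph $\mathcal G$ is a simple, strongly connected signed digraph on $N\ge2$ agents. Its adjacency matrix $A$ has entries $a_{ik}\in\{0,1,-1\}$, and $i$ *senses* $k$ if $a_{ik}\ne0$. A *link* is a pair $\{i,k\}$ in which at least one agent senses the other. It is *symmetric*, *one-way* or *skew* according as $a_{ik}a_{ki}=1,0$ or $-1$. Distances and connectedness refer to the undirected graph of links, whose degrees are at most $\Delta$.

Agent $i$ is a *hub* if all links at $i$ are symmetric and all other links are skew. In an undirected graph ($A=A^T$), the only hubs are centers of stars.

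The graph is *structurally balanced* if $\Theta A\Theta$ is nonnegative for some diagonal sign matrix $\Theta$. For undirected or balanced graphs, $\lambda^*$ denotes the largest real eigenvalue of $A$. If $A$ is nonnegative, the Perron–Frobenius theorem gives right and left eigenvectors $\mathbf v^*,\mathbf w^*\succ\mathbf 0$ for $\lambda^*$.

## III. Nonlinear Opinion Dynamics Model

Agent $i$ has an opinion $x_i\in V$ and a switching state $\theta_i\in\Gamma$. The dynamics are
$$
\dot x_i=f\Big(x_i,\ \sum_k a_{ik}\theta_i\theta_k^{-1}x_k\Big),\qquad f(x,y)=-d\,x+u\,S(\alpha x+\gamma y), \tag{2}
$$
with damping $d>0$, attention $u>0$, self-reinforcement $\alpha\ge0$ and coupling $\gamma>0$. A *signal* is a piecewise constant $\theta(t)$ with finitely many changes on each bounded interval. Opinions are continuous across these changes. The *unswitched* network has $\theta_i\equiv I$. When $\lambda^*$ is defined, we put $u^*=d/(\alpha+\gamma\lambda^*)$.

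**Assumption 1.** The map $S:V\to V$ is bounded, real analytic and $L_S$-Lipschitz, with $S'(0)=I$ and $S(gw)=gS(w)$ for $g\in\Gamma$. Moreover,
$$\mu:=d-u\alpha L_S>0.$$

The inequality implies that an isolated agent becomes neutral. It does not restrict $\gamma$, and it holds for all $u$ when $\alpha=0$. We have three examples in mind.

- **Two options.** Here $S$ is odd, increasing, and strictly concave on $(0,\infty)$, so $L_S=1$. This is the model of [1], whose simulations all satisfy Assumption 1.
- **Componentwise saturation**, as in [2]. A scalar sigmoid with positive derivative is applied to each coordinate, and the result is projected onto $V$.
- **Softmax**, as in [5]. Here $S(w)_j=ne^{w_j}/\sum_{j'}e^{w_{j'}}-1$.

Fix any $r\ge u\sup|S|/d$. The set $\Omega=\{\|\mathbf x\|\le r\}$ contains all equilibria and is forward invariant under every signal. Each signal generates diffeomorphisms of $V^N$ that fix $\mathbf 0$, so nonzero solutions never reach $\mathbf 0$. Put $L=d+uL_S(\alpha+\gamma\Delta)$.

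**Lemma III.1 (Symmetry and locality).**

1. If $\boldsymbol\xi$ solves (2) with signal $\kappa$, and the $\rho_i\in\Gamma$ are constant, then $x_i=\rho_i\xi_i$ solves (2) with signal $\theta_i=\rho_i\kappa_i$.
2. Two solutions with the same signal satisfy $\|\mathbf x(t)-\mathbf x'(t)\|\le e^{Lt}\|\mathbf x(0)-\mathbf x'(0)\|$. If they agree initially at all agents at distance less than $D$ from $i$, then
$$
|x_i(t)-x_i'(t)|\le \frac{(Lt)^D}{D!}e^{Lt}\|\mathbf x(0)-\mathbf x'(0)\|. \tag{3}
$$

*Proof.* Part 1 follows from $f(gx,gy)=gf(x,y)$. The first bound in part 2 is Grönwall's inequality. Let $e_j(t)$ be the largest difference within distance $j$ of $i$. For $j<D$ we have $e_j(t)\le L\int_0^te_{j+1}$, and iteration gives (3). ∎

Let $\mathcal C=\{v\in V:v_1\ge\dots\ge v_n\}$. A *target* for agent $i$ is a ranking of the options, encoded by $p_i\in\Gamma$. The agent is *satisfied* if $x_i\in p_i\mathcal C$. For two options this means $p_ix_i\ge0$.

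An *inversion* is a pair of options in which $x_i$ strictly favors the one that the target ranks lower. Let $\iota_i(t)\le\binom n2$ be the number of inversions. An agent is satisfied exactly when $\iota_i=0$.

## IV. Switching Transformations as Local Control Tools

We factor the switching state as $\theta_i=\rho_i\kappa_i$. The factor $\rho_i$ will preserve progress, and $\kappa_i$ will create it.

### A. Switching at ties

Let $\boldsymbol\xi$ solve (2) with a signal $\kappa$, and put $x_i=\rho_i\xi_i$. Targets may be piecewise constant in time.

**Ratchet rule.** Whenever options tied in $x_i$ are about to separate contrary to the target, replace $\rho_i$ by $g\rho_i$, where $g$ permutes each group of tied options so that it separates in the target order.

For two options, the agent flips its signs when its opinion is about to leave the desired half-line.

**Lemma IV.1 (Ratchet).** Suppose all agents follow the ratchet rule.

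1. The rule defines a signal $\theta_i=\rho_i\kappa_i$, and $\mathbf x$ is a continuous solution of (2) with this signal.
2. While the target of $i$ is unchanged, agent $i$ acquires no new inversion.
3. If $\iota_i(t_0)>0$, there is a functional $\phi(v)=\sum_{j\in J}v_j$, determined by the data of agent $i$ at time $t_0$, such that
$$\phi(\xi_i(t_0))\ge|\xi_i(t_0)|/n^2>0.$$
Moreover, $\phi(\xi_i(t))>0$ for as long as the target and $\iota_i$ are unchanged.

*Proof.* 1) On a compact interval where $\kappa$ is constant, $\boldsymbol\xi$ is analytic. Each difference of two coordinates of $\xi_i$ therefore vanishes identically or finitely often. Cut time at these isolated zeros and at the changes of $\kappa$ and of the target. Between cuts the coordinates keep a fixed weak order, so the rule is well defined and acts only at cuts. There $gx_i=x_i$, so $x_i$ is continuous. Between cuts, Lemma III.1 applies.

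2) A pair that is strictly in target order at a cut remains so until the next cut. A pair that is tied at a cut does not become inverted, by the rule. Continuity carries both conclusions to the next cut.

3) List the options by decreasing value in $x_i(t)$, breaking ties by the target. The pairs that this list orders contrary to the target are exactly the inversions. By part 2, the list is constant while $\iota_i$ is.

The list differs from the target, so two consecutive entries, in places $q$ and $q+1$, form an inversion. The first $q$ options thus stay strictly above all others, and every ratchet permutation preserves them as a set. They correspond to a fixed set $J$ that indexes the $q$ largest coordinates of $\xi_i(t)\neq0$.

For $v\in V$, the sum of the $q$ largest coordinates is concave in $q$. For $1\le q\le n-1$ it is therefore at least
$$\min\{\max_jv_j,\,-\min_jv_j\}\ge\frac{\max_j|v_j|}{n-1}\ge\frac{|v|}{n^2}.\qquad∎$$

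Note that $\boldsymbol\xi$ does not depend on the ratchets. One agent's ratchet can therefore never disturb another agent.

### B. Echoes on signed graphs

Fix an $n$-cycle $R$. A *step* consists of a link $\{k,l\}$, a duration $s\ge0$, and a matrix $M=\sum_jm_jR^j$, where $m$ is a probability vector. It acts by the time-$s$ map of
$$
\dot\delta_k=a_{kl}M\delta_l,\qquad \dot\delta_l=a_{lk}M^T\delta_k, \tag{4}
$$
with all other components fixed.

Consider a finite sequence of steps within a connected set $P\ni i$. If only $\delta_i$ is initially nonzero, its final value is $G\delta_i$. Here $G$ is a polynomial in $R$ whose coefficients do not depend on the choice of $R$. We call the sequence an *echo at $i$ of size $|P|$* if $\operatorname{tr}G<0$.

**Proposition IV.2 (Existence of echoes).** Agent $i$ has an echo unless $n=2$ and $i$ is a hub. In an undirected graph the size can be taken at most 3. If $i$ lies on a directed cycle of length $q$ with a one-way link, the size can be taken at most $q$.

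*Proof.* By (1), both $M=I$ and $M=-I/(n-1)$ are allowed. Thus, if $k$ senses $l$, we can perform for any real $s$ the *transfer*
$$
(\delta_k,\delta_l)\mapsto(c\,\delta_k+\sigma\delta_l,\ c\,\delta_l+a_{kl}a_{lk}\sigma\delta_k).
$$
Here $(c,\sigma)$ is $(\cosh s,\sinh s)$, $(1,s)$ or $(\cos s,\sin s)$ for a symmetric, one-way or skew link, respectively.

Let $k_0,k_1,\dots,k_q=k_0$ be a cycle with $q\ge3$ in which $k_j$ senses $k_{j-1}$. Suppose $\delta$ vanishes at $k_1,\dots,k_{q-1}$. Successive transfers around the cycle multiply $\delta_{k_0}$ by
$$c_1c_q+\sigma_1\cdots\sigma_q. \tag{5}$$
If the cycle has a one-way link, (5) can be given any real value. By strong connectivity, every one-way link lies on such a cycle.

*Case 1: there is a skew link at $i$.* The transfer with $s=\pi$ gives $G=-I$.

*Case 2: $i$ lies on a directed cycle with a one-way link.* Choose (5) equal to $-1$.

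*Case 3: neither case applies, and $i$ is not a hub.* All links at $i$ are symmetric, and some link not at $i$ is not skew. Let $e$ be such a link nearest to $i$, and let $i,k_1,\dots,k_q$ be a shortest path to it. The links $\{k_j,k_{j+1}\}$ are skew. Start from $\delta_i=v$ and proceed as follows.

- Transfer from $i$ to $k_1$ with $s=1$. This gives $\delta_i=v\cosh1$ and $\delta_{k_1}=v\sinh 1$.
- Move the value at $k_1$ to $k_q$ by transfers with $s=\pi/2$, which leave zeros behind.
- Double the value at $k_q$. If $e$ is symmetric, use $e$ with $\cosh s=2$. Otherwise use (5) on a cycle through $e$, which avoids $i$.
- Move the value back to $k_1$ by transfers with $s=\pi/2$. Each overwrites the receiving component, since $c=0$.
- Transfer from $k_1$ to $i$ with $s=-1$.

The result is $G=(\cosh^21-2\sinh^21)I=(1-\sinh^21)I$, a negative multiple of $I$. In an undirected graph $q=1$, and three agents are used.

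*Case 4: $i$ is a hub and $n\ge3$.* On one link $\{i,k\}$ use $M=R^j$ for $j=0,\dots,n$, each for time $s$. As $s\to\infty$, step $j$ divided by $\cosh s$ tends to
$$\begin{pmatrix}I\\ a_{ik}R^{-j}\end{pmatrix}\begin{pmatrix}I& a_{ik}R^{j}\end{pmatrix}.$$
Hence $G/\cosh^{n+1}s\to(I+R)^n$. This matrix has trace $2n$ on $\mathbb R^n$, and so has trace $2n-2^n<0$ on $V$. ∎

**Assumption 2.** If $n=2$, the graph has no hub.

Let $\ell$ be such that every agent has an echo of size at most $\ell$. We may always take $\ell=N$, and for undirected graphs $\ell=3$. A constant is called *uniform* if it depends only on $n,d,u,\alpha,\gamma,S,r,\Delta$ and $\ell$.

There are finitely many rooted signed digraphs with at most $\ell$ vertices. Fix one echo for each that has one. The numbers of steps and their durations are then uniformly bounded, and $\operatorname{tr}G\le-g_0$ for a uniform $g_0>0$.

### C. Realizing an echo in the nonlinear network

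Let $P$ carry the echo at $i$. The *team* $Q$ consists of the agents within distance 1 of $P$. The team *dithers* a probability law $\nu$ on $\Gamma^Q$ by using a fixed $\eta$-periodic signal $\kappa_Q$ that spends a fraction $\nu(\kappa)$ of each period at $\kappa$.

A *maneuver led by $i$* lasts for a time $T=T_0+T_1$ and has three parts.

**Step 1 (Quieting).** During $[0,T_0]$, dither the uniform law on $\langle R_0\rangle^Q$, for a fixed $n$-cycle $R_0$.

**Step 2 (Choice).** Put $v=\xi_i(T_0)$. If $\iota_i(T_0)>0$, take $\phi$ from Lemma IV.1 and choose an $n$-cycle $R$ for which
$$
\phi(Gv)\le\frac{\operatorname{tr}G}{n-1}\phi(v)\le-\frac{g_0}{n^3}|v|. \tag{6}
$$
Such an $R$ exists by (1), since conjugating $R$ conjugates $G$. If $\iota_i(T_0)=0$, take $R=R_0$. Then choose $h\in\langle R\rangle$.

**Step 3 (Echo).** For each step (4), dither the following law for time $s/(u\gamma)$. The variables $\kappa_{k'}$, $k'\in Q\setminus\{k\}$, are independent and uniform on $\langle R\rangle$, and $\kappa_k=R^j\kappa_l$ with $j$ drawn independently from $m$. Pad to a uniform length $T_1$ by dithering the uniform law on $\langle R\rangle^Q$. Throughout Step 3, the leader uses $h\kappa_i$ in place of $\kappa_i$.

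The next lemma places no smallness condition on the rest of the network, however small $v$ is.

**Lemma IV.3 (One of $n$ choices succeeds).** There are uniform $T_0,\eta,c_0>0$ with the following property. Let $\boldsymbol\xi(0)\in\Omega$ and let $i$ lead a maneuver. Suppose the agents at distance 2 from $P$ keep $\kappa=I$, and those farther away use arbitrary signals that do not depend on $h$. If $\iota_i(T_0)>0$, then
$$\phi(\xi_i(T))\le-c_0|v|$$
for at least one $h\in\langle R\rangle$.

*Proof.* We use an elementary averaging bound. Suppose $\psi(t,\kappa)$ is bounded by $B$, is $B$-Lipschitz in $t$, and has zero $\nu$-mean for each $t$. Freezing $t$ on each full period shows that, while $\nu$ is dithered,
$$
\Big|\int_{t_1}^{t_2}\psi(t,\kappa(t))\,dt\Big|\le B\eta(1+t_2-t_1). \tag{7}
$$

*(a) Quieting.* Call $k\in Q$ *isolated* if, under the current law, $\kappa_k$ is uniform on the cyclic group and independent of the other variables. All of $Q$ is isolated in Step 1, and $Q\setminus P$ is isolated in Step 3.

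For any solution $\boldsymbol\zeta$ in $\Omega$, Assumption 1 gives
$$
\frac{d}{dt}|\zeta_k|^2\le-2\mu|\zeta_k|^2+2\Big\langle\zeta_k,\ \kappa_kf\Big(0,\sum_la_{kl}\kappa_l^{-1}\zeta_l\Big)\Big\rangle .
$$
Every agent sensed by $k\in Q$ lies in $Q$ or keeps $\kappa=I$. For fixed $\kappa_Q$, the last term is therefore uniformly bounded and Lipschitz in $t$. If $k$ is isolated, its mean is zero by (1). Multiplying by $e^{2\mu t}$ and applying (7), we obtain, on an interval of isolation,
$$
|\zeta_k(t)|^2\le e^{-2\mu(t-t_1)}|\zeta_k(t_1)|^2+K(T_0)\eta. \tag{8}
$$
Here $K(T_0)$ depends only on $T_0$ and uniform constants.

Given $\varepsilon\in(0,1)$, choose $T_0$ with $r^2e^{-2\mu T_0}\le\varepsilon^2/2$. Then choose $\eta\le\varepsilon$ with $K(T_0)\eta\le\varepsilon^2/2$. This gives $|\xi_k(T_0)|\le\varepsilon$ on $Q$. All $O(\cdot)$ constants below are uniform and independent of $\varepsilon,T_0,\eta$.

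*(b) Moving $h$ to the initial state.* Use the signal with $h=I$ on $[T_0,T]$. Let $\boldsymbol\zeta^h$ and $\boldsymbol\zeta^0$ start from $\boldsymbol\xi(T_0)$, with component $i$ replaced by $h^{-1}v$ and by $0$, respectively. By Lemma III.1, the actual solution $\boldsymbol\xi^h$ for the choice $h$ satisfies $\xi_i^h=h\zeta_i^h$.

By (8), both comparison solutions are at most $2\varepsilon$ on $Q\setminus P$. Agents of $P$ sense only agents of $Q$, so Grönwall's inequality bounds both solutions by $2\varepsilon e^{LT_1}$ on all of $Q$.

Put $\boldsymbol\delta=\boldsymbol\zeta^h-\boldsymbol\zeta^0$. Initially $\|\boldsymbol\delta\|=|v|$. Thus $\|\boldsymbol\delta\|$ and $\|\dot{\boldsymbol\delta}\|$ are $O(|v|)$ throughout $[T_0,T]$.

*(c) The difference follows the echo.* For $k\in P$, the argument of $S$ is $O(\varepsilon)$ in both solutions. Hence
$$
\dot\delta_k=(u\alpha-d)\delta_k+u\gamma\sum_la_{kl}\kappa_k\kappa_l^{-1}\delta_l+O(\varepsilon|v|).
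$$
Apply (7) with $B=O(|v|)$. In the integrated equation we may replace each $\kappa_k\kappa_l^{-1}$ by its mean, at a cost $O(\eta|v|)$. These means are $M$ and $M^T$ on the active link, and zero on all other links of $Q$. The averaged system on $P$ is thus (4), run at speed $u\gamma$, plus a scalar drift. By Grönwall's inequality,
$$\delta_i(T)=e^{(u\alpha-d)T_1}Gh^{-1}v+O(\varepsilon|v|).$$

*(d) Averaging over $h$.* Since $h$ commutes with $G$,
$$
\xi_i^h(T)=h\,\zeta_i^0(T)+e^{(u\alpha-d)T_1}Gv+O(\varepsilon|v|).
$$
The vector $\zeta_i^0(T)$ may be far larger than $v$. However, it does not depend on $h$, so the first term averages to zero by (1). Now (6) gives
$$
\frac1n\sum_{h\in\langle R\rangle}\phi(\xi_i^h(T))\le-2c_0|v|+O(\varepsilon|v|),\qquad c_0:=\frac{g_0e^{(u\alpha-d)T_1}}{2n^3}.
$$
A sufficiently small uniform $\varepsilon$ completes the proof. ∎

## V. Dynamic Switching

### A. A decentralized protocol

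Put $D=2\ell+2$ and $\chi=(\Delta+1)^D$. Color the agents greedily with $\chi$ colors so that agents of equal color are at distance at least $D$. Divide time into slots of length $T$, assigned cyclically to the colors.

**Protocol.**

- Every agent always follows the ratchet rule.
- An agent that is unsatisfied at the start of a slot of its color leads a maneuver, drawing $h$ uniformly and independently.
- Agents in no team use $\kappa=I$.

In the version *with reset*, every agent also sets $\rho_i=p_i$ at the start of each slot. The opinion $x_i$ is unchanged, and $\xi_i$ is redefined as $\rho_i^{-1}x_i$.

Once the colors are assigned, a leader communicates only with its team, which lies within distance $\ell$.

**Theorem V.1 (Every request is met and kept).** Let Assumptions 1 and 2 hold. Let $\mathbf x(0)\in\Omega$, and let the targets be arbitrary deterministic, piecewise constant functions of time. Put $\tau=2n\chi T$ and $K_n=2^{\binom n2+1}$, both uniform. The protocol, with or without reset, has the following properties.

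1. While the target of $i$ is unchanged, $\iota_i$ never increases. In particular, a satisfied agent stays satisfied.
2. If the target of $i$ is constant on $[t_0,t_0+t]$, then, whatever the other targets do,
$$\Pr\{i\text{ is unsatisfied at time }t_0+t\}\le K_ne^{-t/\tau}.$$
3. Suppose all targets are constant from $t_0$ on, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, all agents are satisfied at all times after $t_0+\tau\log(K_nN/\varepsilon)$.

*Proof.* Part 1 follows from Lemma IV.1, since resets do not change opinions.

For part 2, consider a slot in $[t_0,t_0+t]$ in which $i$ leads. Condition on the past up to the end of Step 1 and on the draws of all other leaders. Their signals are then fixed for the slot, because their choices of $R$ precede any effect of $h$. Leaders are at least $2\ell+2$ apart, so no other team comes within distance 2 of $P$.

If $i$ is satisfied at the end of Step 1, it has already lost an inversion. Otherwise Lemma IV.3 applies, and with probability at least $1/n$ we have $\phi(\xi_i)<0$ at the end of the slot. By Lemma IV.1, $\iota_i$ has then decreased.

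Let $Z=2^{\iota_i}$ if $\iota_i>0$, and $Z=0$ otherwise. This quantity never increases, and each slot of the color of $i$ multiplies its expectation by at most $1-1/(2n)$. The interval contains at least $t/(\chi T)-2$ complete slots of that color. Therefore
$$\Pr\{\iota_i(t_0+t)>0\}\le \mathbb E Z(t_0+t)\le2^{\binom n2}e^{1/n}e^{-t/\tau}\le K_ne^{-t/\tau}.$$

Part 3 follows from parts 1 and 2 by a union bound. ∎

### B. A deadline for the whole network

A planner who knows the state can choose the relabelings so that all leaders succeed together.

**Theorem V.2 (Uniform deadline).** Under Assumptions 1 and 2, there is a uniform $T^*$ with the following property. For every $\mathbf x(0)\in\Omega$ and all fixed targets, some signal creates no inversions and keeps every agent satisfied for all $t\ge T^*$.

*Proof.* Increase $D$ to a uniform value for which
$$2\sqrt n\,e^{LT_1}(LT_1)^D/D!<c_0,$$
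and recolor accordingly. We run the protocol, but choose the elements $h$ deterministically.

In a given slot, leaders that are satisfied after Step 1 take $h=I$. Order the other leaders by decreasing $|v_i|$, where $v_i=\xi_i(T_0)$. For each in turn, choose $h_i$ by Lemma IV.3, with the earlier choices fixed and the later ones provisionally equal to $I$. This gives $\phi_i(\xi_i(T))\le-c_0|v_i|$.

Now replace the provisional choices by the final ones. By Lemma III.1, the effect on $\xi_i$ is the same as replacing $v_k$ by $h_k^{-1}v_k$ at time $T_0$ for each later leader $k$. Because of the ordering, this perturbation has norm at most $2|v_i|$. It is supported at distance at least $D$ from $i$. By (3) and the bound $|\phi_i(w)|\le\sqrt n|w|$, it changes $\phi_i(\xi_i(T))$ by less than $c_0|v_i|$.

Thus every leader loses an inversion in its slot, and $T^*=\binom n2\chi T$ suffices. ∎

### C. Opinion patterns after the last request

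Satisfaction allows ties, so it remains to show that the agents stay opinionated.

**Theorem V.3 (Final opinions).** Let Assumptions 1 and 2 hold. Run the protocol from $\mathbf x(0)\in\Omega\setminus\{\mathbf 0\}$, with targets that are eventually constant. The following statements hold almost surely.

1. Suppose $A$ is nonnegative, $S$ is one of the three examples, $u>u^*$, and resets are used. Then switching stops after finitely many switches, at $\theta_i=p_i$, and $\liminf_{t\to\infty}|x_i(t)|>0$ for every $i$. Moreover:

   (a) For two options, $x_i(t)\to p_ix_i^*$, where $\mathbf x^*$ is the unique positive equilibrium of the unswitched network.

   (b) For softmax and almost every $\mathbf x(0)$, each agent's top-ranked option eventually leads all others by a margin bounded away from zero.

2. For any signature and without resets, eventually $x_i=\theta_iz_i$, where $\mathbf z$ is a solution of the unswitched network. If $A$ has an eigenvalue $\lambda$ with $u(\alpha+\gamma\operatorname{Re}\lambda)>d$, then $\mathbf x(t)\not\to\mathbf 0$ for almost every $\mathbf x(0)$.

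For two options, part 1 covers structurally balanced graphs after one fixed switching.

*Proof.* By Theorem V.1, almost surely there is a slot boundary $t_1$ after which the targets are constant and all agents are satisfied. No maneuver occurs after $t_1$.

The state at the end of a slot is the image of the state at its start under one of finitely many diffeomorphisms. Hence, given a null set, for almost every $\mathbf x(0)$ the state avoids that set at all slot boundaries, whatever the draws.

1) After the reset at $t_1$, every $\xi_i$ lies in $\mathcal C$. Let $\mathbf z$ be the unswitched solution from this state. In all three examples,
$$S(w)_j-S(w)_{j'}=\beta_{jj'}(w)(w_j-w_{j'}),$$
where $\beta_{jj'}$ is continuous and positive, and $\beta_{jj'}(0)=1$. For $j<j'$, the gaps $g_i=z_{ij}-z_{ij'}$ therefore satisfy
$$
\dot{\mathbf g}=-d\,\mathbf g+u\operatorname{diag}\big(\beta_{jj'}(w_i)\big)(\alpha I+\gamma A)\mathbf g, \tag{9}
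$$
where $w_i=\alpha z_i+\gamma\sum_ka_{ik}z_k$. This linear system preserves nonnegativity, so each $z_i$ stays in $\mathcal C$. Neither the ratchet nor the reset acts again, and $x_i=p_iz_i$.

Take $(j,j')=(1,n)$. Then $g_i$ is comparable to $|z_i|$, and $W=\langle\mathbf w^*,\mathbf g\rangle>0$. When $W$ is small, all slopes in (9) are near 1, so $u>u^*$ gives $\dot W>0$. Thus $W$ is bounded away from zero. The slopes also have a lower bound $\beta_0>0$ on $\Omega$, which gives
$$\mathbf g(t+1)\succeq e^{-d}e^{u\gamma\beta_0A}\mathbf g(t).$$
This matrix has positive entries, so every $g_i$ is eventually bounded away from zero.

(a) We use the standard argument for concave cooperative systems [12]. For $t>t_1$, the state $\mathbf z(t)$ lies between a subsolution $\varepsilon\mathbf v^*$, with $\varepsilon$ small, and a large constant supersolution. The solutions from these two points converge monotonically to positive equilibria. It remains to show that there is only one such equilibrium.

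Suppose $\mathbf y,\mathbf y'$ are positive equilibria with $\vartheta=\min_iy_i/y_i'<1$. At a minimizing index, monotonicity and strict concavity give
$$d\,y_i\ge uS\big(\vartheta((\alpha I+\gamma A)\mathbf y')_i\big)>\vartheta\,d\,y_i',$$
a contradiction. Exchanging the two equilibria shows that they coincide.

(b) For almost every initial state, $\mathbf z(t_1)$ has no ties. The gap vectors then satisfy $\mathbf g^{(1,2)}\succeq c\,\mathbf g^{(1,n)}$ at $t_1$, for some $c>0$. Since $w_i\in\mathcal C$, convexity of the exponential gives $\beta_{12}(w_i)\ge\beta_{1n}(w_i)$. Comparison in (9) therefore preserves the inequality.

2) After $t_1$, the process $\mathbf z=\boldsymbol\xi$ solves the unswitched system. By the center-stable manifold theorem [13, Theorem III.7], the points converging to an equilibrium with an unstable eigenvalue form a null set. Apply the observation on null sets to this set and its finitely many relabelings. ∎

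On a general graph, the unswitched dynamics may tend to a state with ties. A planner can prevent this by continuing to switch. Let $\mathcal A_\theta$ be the Jacobian of (2) at $\mathbf 0$, and let $\Phi_\theta(t)$ be the transition matrix of $\dot{\mathbf x}=\mathcal A_{\theta(t)}\mathbf x$. Define
$$\Lambda=\lim_{t\to\infty}\frac1t\log\sup_{\theta(\cdot)}\|\Phi_\theta(t)\|.$$
The limit exists by submultiplicativity.

**Theorem V.4 (Attention threshold for strict rankings).** Let Assumptions 1 and 2 hold.

1. If $\Lambda<0$, every solution starting sufficiently near $\mathbf 0$ tends to $\mathbf 0$ under every signal.
2. If $\Lambda>0$, there are $\omega,T'>0$, depending on the network, with the following property. For $\mathbf x(0)\ne\mathbf 0$, the signal of Theorem V.2 can be chosen so that every sufficiently late interval of length $T'$ contains a time at which $|x_{ij}-x_{ij'}|\ge\omega$ for all $i$ and all $j\ne j'$.
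3. If $\mathcal G$ is undirected or structurally balanced, then $\Lambda=u(\alpha+\gamma\lambda^*)-d$. The threshold is then $u^*$.

*Proof.* 1) The linearization is exponentially stable uniformly over signals, and the remainder is $O(\|\mathbf x\|^2)$ uniformly in $\theta$. Variation of constants gives the claim.

2) We begin with an observation. Let $U$ be a subspace invariant under every $\mathcal A_\theta$. *If a nonzero linear functional $\psi$ of one component $x_k$ vanishes on $U$, then $U=\{\mathbf 0\}$.*

Indeed, $\psi(\sum_la_{kl}\theta_k\theta_l^{-1}x_l)=0$ on $U$ for all $\theta$. Fix an agent $l$ sensed by $k$, and average over all switching states except $\theta_k,\theta_l$. This gives $\psi(gx_l)=0$ for all $g\in\Gamma$, so $x_l=0$ on $U$. Repeating the argument and using strong connectivity proves the observation.

Next we establish two properties of the linearized system.

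*Every nonzero state can be amplified without bound.* The states with bounded reachable sets form a subspace $U$ invariant under all $\mathcal A_\theta$. It is proper, because $\Lambda>0$. By symmetry it is also invariant under $\Gamma^N$, so it is a sum of some of the $N$ copies of $V$. Some component vanishes on $U$, and the observation gives $U=\{\mathbf 0\}$.

*Every nonzero state can be freed of ties in arbitrarily short time.* Among the states reachable in time less than a given $t_*>0$, choose $\mathbf y$ with the fewest ties. Sufficiently short further signals create no ties, so by minimality they remove none. If a tie $\psi(\mathbf y)=0$ remained, then
$$\psi(e^{t_q\mathcal A_{\theta^q}}\cdots e^{t_1\mathcal A_{\theta^1}}\mathbf y)=0$$
for all small $t_1,\dots,t_q\ge0$. Differentiating shows that $\psi$ vanishes on the invariant subspace generated by $\mathbf y$. This contradicts the observation.

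Thus every unit vector can be sent by the linearization to a tie-free state of norm greater than 2. By compactness of the sphere and differentiability of the flows, there is $\varepsilon_0\in(0,r)$ such that (2) can send every $\mathbf x$ with $0<\|\mathbf x\|\le\varepsilon_0$ to a tie-free state of norm greater than $2\|\mathbf x\|$.

By (8), with all agents dithering, any nonzero state in $\Omega$ can be brought into this punctured ball. Repeated doubling then takes it to a tie-free state of norm greater than $\varepsilon_0$.

The set $\Omega'=\{\mathbf x\in\Omega:\|\mathbf x\|\ge\varepsilon_0\}$ is compact. Hence finitely many signals of positive duration suffice to return each of its points to $\Omega'$ with all gaps at least some $\omega>0$. After time $T^*$, steer $\boldsymbol\xi$ into $\Omega'$ and concatenate these signals as $\kappa$. The ratchets keep all agents satisfied and only permute the gaps.

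3) Constant signals give the lower bound. If $A$ is symmetric, each $\mathcal A_\theta$ is symmetric with largest eigenvalue $u(\alpha+\gamma\lambda^*)-d$, which gives the upper bound. If $\mathcal G$ is balanced, the norms $|x_i|$ are dominated by a solution of the positive system with matrix $(u\alpha-d)I+u\gamma(|a_{ik}|)$. This system has the same growth rate. ∎

**Remark V.1.** On unbalanced digraphs, switching can sustain opinions even when the neutral state is stable for every constant $\theta$. Take four agents with $a_{21}=a_{31}=a_{42}=a_{14}=1$, $a_{43}=-1$, and no other edges. Then $A$ is nilpotent. Dithering agent 3 leaves a positive 3-cycle in the averaged system, so $\Lambda\ge u(\alpha+\gamma)-d$.

### D. Limits of switching control

**Proposition V.5.** Consider the two-option model.

1. Let $i$ be a hub and $u(\alpha+2\gamma\|A\|_2)<d$. From some initial states, $x_i$ stays positive under every signal. On the undirected two-agent graph this happens for all $u$.
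2. If $u\alpha>d$ and $\gamma$ is small enough, the same happens for any agent of any graph.
3. On a directed cycle with $N\ge3$, starting with $x_i>0$ and all other opinions zero, no signal brings $x_i$ to zero by time $N/(5L)$.

*Proof.* 1) Put $H=x_i^2-\sum_{k\ne i}x_k^2$. The linear coupling terms cancel in $\dot H$ for every $\theta$. Since $S$ is odd,
$$\dot H=2(u\alpha-d)H+O(\|\mathbf x\|_2^4).$$
Start from $x_i=\varepsilon$, with all other opinions zero. Then $\|\mathbf x(t)\|_2\le\varepsilon e^{(u\alpha-d+u\gamma\|A\|_2)t}$. The hypothesis gives $e^{-2(u\alpha-d)t}H=\varepsilon^2+O(\varepsilon^4)$, uniformly in time and in the signal. For small $\varepsilon$, $H$ stays positive.

For two agents, both lines $x_1=\pm x_2$ are invariant under every signal. Hence so is the sector $x_1>|x_2|$.

2) Choose $\bar x>0$ with $uS(\alpha\bar x)>d\bar x$. For small $\gamma$, we have $\dot x_i>0$ whenever $x_i=\bar x$ and $\mathbf x\in\Omega$.

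3) Let $i$ sense $k$. The iteration that proves (3), taken along the sensing direction, gives
$$|x_k(t)|\le x_i(0)\,e^{Lt}\frac{(Lt)^{N-1}}{(N-1)!}.$$
While $x_i\ge0$, we have $\dot x_i\ge-dx_i-u\gamma|x_k|$. Therefore
$$e^{dt}x_i(t)\ge x_i(0)\Big(1-e^{2Lt}\frac{(Lt)^N}{N!}\Big).$$
For $Lt\le N/5$, the subtracted term is at most $(e^{7/5}/5)^N<1$. ∎

## VI. Applications to Multi-Robot Task Allocation

We assume throughout this section that Assumptions 1 and 2 hold.

*a) Task distributions.* The static design of [1] fixes two subteams but leaves open which one takes which task. For $u>u^*$, Theorem V.3 ends at that same design and also selects the assignment, from every nonzero state in $\Omega$. Any set of robots may change tasks, including the entire team, and the network may have many other stable equilibria. With softmax on a cooperative graph, the theorem gives any assignment of robots to $n$ tasks, from almost every initial state and after finitely many switches.

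*b) Local flexibility.* A robot may choose a new target without waiting for the network to settle. By Theorem V.1, this never makes a satisfied robot strictly prefer a wrong task. With two tasks on an undirected graph, the echo uses three robots, and a request takes at most two maneuvers on average.

*c) Cost.* The team of a maneuver must switch rapidly and in synchrony. Its members keep their rankings, but their opinions become temporarily small. The constants have not been optimized.

## VII. Final Remarks

Under weak self-reinforcement, switching alone controls the rankings of all agents on a strongly connected signed digraph, apart from hubs in the two-option case. On undirected graphs of bounded degree, each request is served locally and in expected time bounded independently of the network size.

We have not settled the boundary case $\Lambda=0$, or the case of hubs at high attention when $N>2$. Our lower bounds on the final strength of opinions may depend on the network. It also remains to extend the protocol to asynchronous agents and to the smooth edge dynamics proposed in [1].

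## References

[1] A. Bizyaeva, G. Amorim, M. Santos, A. Franci, and N. E. Leonard, "Switching transformations for decentralized control of opinion patterns in signed networks: application to dynamic task allocation," arXiv:2203.11703, 2022.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, pp. 935–946, 2013.

[4] A. Fontan and C. Altafini, "The role of frustration in collective decision-making dynamical processes on multiagent signed networks," arXiv:2105.11396, 2021.

[5] V. Thota, T. Paine, and A. Bizyaeva, "Tunable spatial task allocation with application to maritime swarms," arXiv:2610.39018, 2026.

[6] X. Chen, M.-A. Belabbas, and T. Başar, "Controllability of formations over time-varying graphs," arXiv:1412.6925, 2014.

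[7] A. Nugent, S. N. Gomes, and M.-T. Wolfram, "Steering opinion dynamics through control of social networks," *Chaos*, vol. 34, 2024.

[8] T. Zaslavsky, "Biased graphs. I. Bias, balance, and gains," *J. Combin. Theory Ser. B*, vol. 47, pp. 32–52, 1989.

[9] I. M. Gessel and D. Zeilberger, "Random walk in a Weyl chamber," *Proc. Amer. Math. Soc.*, vol. 115, pp. 27–31, 1992.

[10] O. Angel, A. E. Holroyd, and D. Romik, "The oriented swap process," *Ann. Probab.*, vol. 37, 2009.

[11] D. J. Stilwell, E. M. Bollt, and D. G. Roberson, "Sufficient conditions for fast switching synchronization in time-varying network topologies," *SIAM J. Appl. Dyn. Syst.*, vol. 5, pp. 140–156, 2006.

[12] H. L. Smith, "Cooperative systems of differential equations with concave nonlinearities," *Nonlinear Anal.*, vol. 10, pp. 1037–1052, 1986.

[13] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
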